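# Overlapping Lagrange Coded Computing: Resilient, Secure, and Private Computation Below the Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master evaluates a polynomial of degree $D$ on a batch of inputs using workers of which $S$ may straggle, $A$ may lie, and $T\ge1$ may collude. Lagrange codes, cross subspace alignment codes, and Generalized Lagrange Coded Computing (GLCC) codes all upload more than $D$ symbols per input. We construct explicit, perfectly private codes whose upload per input approaches
$$\kappa=\min\Big\{D,\ \frac{DT+S+2A+1}{T+1}\Big\},$$
and we prove that every linear protocol uploads at least $\lfloor\kappa\rfloor$ symbols per input. Hence the barrier $D$ can be broken by linear protocols exactly when $S+2A\le D-2$. For $T=1$, fixed $S,A$, and large $D$, the new codes asymptotically halve the recovery threshold of GLCC codes at equal storage per worker. A variant beats the upload–download tradeoff of GLCC codes for all fixed $S$ and $A$, provided that $D\ge T+3$ and there are enough workers.

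## I. Introduction

Outsourcing a computation exposes it to slow workers, incorrect answers, and leakage of the data. When the task is to evaluate a polynomial $\phi$ of degree $D$ on inputs $X_1,\dots,X_M$, Lagrange Coded Computing (LCC) [1] handles all three by placing the inputs and some noise on an interpolating curve.

Zhu, Tang, Li, and Chang [2] generalized LCC by dividing the inputs into $G$ groups and giving each of the $N$ workers $L$ points on the curve of every group. Their main theorem achieves the recovery threshold, upload cost, and download cost
$$K=\Big\lceil D\Big(\frac{M-G}{GL}+T\Big)+\frac{(G-1)M+G}{GL}+2A\Big\rceil,\qquad P_u=GLN,\qquad P_d=KL. \tag{1}$$
For $T\ge1$ this gives $K>M/L+(D-1)M/(GL)$. Since $N\ge K$, every choice of $G$ and $L$ satisfies
$$K>\frac{DM}{GL},\qquad P_u>DM,\qquad (D-1)\frac{M}{P_u}+\frac{M}{P_d}<1. \tag{2}$$
By convexity, the last two inequalities persist when the batch is divided among several such codes.

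This paper shows that none of these inequalities is a limit of the problem. We introduce *Overlapping LCC (OLCC) codes*, which have three ingredients:

1. The batch is spread over many small *cells*, and every worker serves several cells.
2. Within a cell, the $T$ degrees of freedom normally reserved for noise also carry data.
3. Privacy is restored by masks that are correlated across cells, so that a worker's masks have a short description however many cells it serves.

We also prove a converse that determines the minimum upload per input of linear protocols to within less than one symbol, and exactly in many cases.

**Related Work:** The cross subspace alignment codes of Jia and Jafar [3] have the parameters (1) with $L=1$. Other extensions of LCC treat several polynomials at once [4], or reduce the cost of adversaries by list decoding with side information [5]. Homomorphic secret sharing schemes with optimal download rate appear in [6], [7]. To our knowledge, no earlier private scheme for this problem breaks (2).

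When each worker receives a single symbol, linear encoding needs $DM+1$ workers for privacy ([1]; see [8, Lemma 3]). Our gain therefore depends on workers receiving several symbols. Harmonic coding [8] uses $(D-1)M+2$ workers, but computes only $\sum_m\phi(X_m)$.

Several of our tools come from earlier work. The responses within a cell are those of [2]. Combining packed secret sharing [9] with input-independent masks is common in multiparty computation with preprocessing, for example in [10]; here the delivery of the masks is charged to the upload. Our masks build on symmetric-polynomial key distribution [11] and the subset-indexed randomness of [12]. The converse uses the multiplicativity condition of [13] and a degree-reduction step from [8]. Its main lemma is an analogue, for shares of arbitrary dimension, of the scalar bounds in [1], [14].

Section II formulates the problem, and Section III states the results. Section IV presents the codes, Section V proves the converse, and Section VI concludes.

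*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $J\setminus j$ for $J\setminus\{j\}$. The notation $\widetilde O$ hides polylogarithmic factors.

## II. Problem Formulation

We use the model of [2]. Let $\phi:\mathbb F_q^U\to\mathbb F_q^V$ have total degree at most $D$. The master holds $X=(X_1,\dots,X_M)$ and wants $Y=(\phi(X_1),\dots,\phi(X_M))$. Using private noise $Z$, it sends a share to each of $N$ workers, and each worker returns a function of its share and $\phi$. Throughout, $D\ge2$ and $T\ge1$.

- **Privacy Constraint:** The joint distribution of the shares of any set of at most $T$ workers does not depend on $X$.
- **Correctness Constraint:** For every $(X,Z)$, the responses of any $K$ workers determine $Y$, even if up to $A$ of them are arbitrary.

We put
$$S=N-K,\qquad E=S+2A.$$
As in (1), the upload cost $P_u$ counts the symbols of $\mathbb F_q^U$ sent to all workers. The download cost $P_d$ counts the symbols of $\mathbb F_q^V$ received from $K$ workers. Encoding and decoding complexities are normalized by $U$ and $V$, with the constants of the code precomputed.

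Correctness is equivalent to the following condition:

**(C)** The honest responses of any $N-E$ workers determine $Y$.

Indeed, two executions can be made to look the same to the master, using $S$ stragglers and $A$ errors in each, exactly when their honest responses differ at no more than $S+2A$ workers.

**Definition 1.** A protocol is *linear* if both of the following hold.

1. Every uploaded symbol is an $\mathbb F_q$-linear combination of the $X_m$ and independent uniform noise vectors in $\mathbb F_q^U$. The same coefficients serve all $U$, $V$, and $\phi$ of degree at most $D$.
2. A worker's response depends on its share only through the values of $\phi$ at the $\mathbb F_q$-linear combinations of its symbols.

The number of evaluations, their further processing, the download, and the decoder are unrestricted. LCC codes, GLCC codes, and all codes in this paper are linear.

## III. Main Results and Discussions

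**Theorem 1.** *Let $G,L,R,H$ be positive integers, and set*
$$n=D(R+T-1)+(G-1)R+1+E,\qquad v=n+H-1,$$
$$N=\binom vH,\qquad M=GLR\binom v{H-1}=\frac{GLRHN}{n}.$$
*If $q\ge\max\{v+G(R+T),\,L\}$, there is a linear protocol with the following performance.*

| Metric | Value |
|---|---|
| Recovery threshold | $K=N-S=\dfrac{nM}{GLRH}-S$ |
| Upload cost | $P_u=GN\Big(HL-(H-T)^+\Big\lfloor\dfrac{LT}{R+T}\Big\rfloor\Big)$ |
| Download cost | $P_d=KHL$ |
| Encoding complexity | $\widetilde O(GLHN)$, plus $O((2v)^T(R+T)M)$ for data-independent masks |
| Worker computation | $GLH$ evaluations of $\phi$ and $\widetilde O(GLH)$ linear operations on symbols |
| Decoding complexity | $\widetilde O(LHN)$ |

*Proof.* See Sections IV-B and IV-C. ∎

Here $n$ is the number of workers in a cell, $R$ is the number of inputs on one curve, and $H$ is the number of cells served by a worker. For $L=R+T$ and $H\ge T$, the upload per input is
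$$\frac{P_u}{M}=\frac{n}{R+T}\Big(1+\frac{T^2}{RH}\Big). \tag{3}$$
Encoding the cells independently would cost $n/R$.

Let $\Upsilon$ be the infimum of $P_u/M$ over all $M,N,q$ and all linear protocols with the given $D,T,S,A$.

**Theorem 2.** *Let $\kappa=\min\{D,(DT+E+1)/(T+1)\}$. Then*
$$\lfloor\kappa\rfloor\le\Upsilon\le\kappa .$$
*Moreover, $\Upsilon=D-1$ if $E=0$ and $T\ge D-2$.*

*Proof.* Taking $G=R=1$ and $H\to\infty$ in (3) gives $(DT+E+1)/(T+1)$. Taking $G=L=H=1$ and $R\to\infty$ in Theorem 1 gives $D$. The lower bound is proved in Section V. If $E=0$ and $T\ge D-2$, then $\lfloor\kappa\rfloor=D-1$, and Section IV-E approaches this value. ∎

Thus $\Upsilon<D$ if and only if $E\le D-2$. For quadratic maps, such as batch matrix multiplication, $\Upsilon=1$ if $E=0$ and $\Upsilon=2$ otherwise, for every $T$.

For larger $E$ the minimum upload cannot be improved, but its tradeoff with the download can.

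**Theorem 3.** *Suppose that $(G-1)R+1\ge E$, and replace $n$ in Theorem 1 by*
$$n=D(R+T-1)+(G-1)R+2.$$
*If also $q\ge\binom v{H-1}$, then the stated formulas for $K$, $P_u$, and the number of evaluations are achievable with*
$$P_d=KL\Big(H+GR\binom E2\Big).$$
*For $L=R+T$ and $H\to\infty$, these codes satisfy*
$$\Big(D-1-\frac{D-T-2}{R+T}\Big)\frac M{P_u}+\frac M{P_d}\longrightarrow1. \tag{4}$$

*Proof.* See Section IV-D. ∎

If $D\ge T+3$, the coefficient in (4) is less than $D-1$. The last inequality of (2) is then violated for large $H$, whatever the fixed values of $S$ and $A$. For $T=R=1$, the coefficient is $(D+1)/2$.

*Remark 1.* At $H=1$, the threshold and communication costs in Theorem 1 are those of $L$ parallel GLCC codes with one sub-response each. They are at least as good as (1) whenever $GL\mid M$. The new gain comes from $H>T$.

*Remark 2.* For $T=G=R=1$ and $L=2$, every worker stores $u=H+1$ symbols, and
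$$K=\frac{D+E+1}{2}\Big(1+\frac1H\Big)\frac Mu-S.$$
GLCC codes with the same storage need $K>DM/u$. Our code uses $D+E+1$ evaluations per input and at most as many downloaded symbols, against about $D$ for LCC. For general $T$, the choice $G=R=1$ uses $DT+E+1$ evaluations per input, so the saving in upload costs more computation and download.

*Remark 3.* The overhead $1+T^2/(RH)$ in (3) requires $N=\binom{n+H-1}{H}\le n^H$ workers. Additional workers can be left idle, and larger batches are handled by repetition. The improvements concern systems in which $N$ is large compared with $T$ and $E$. We claim no gain when these grow in proportion to $N$.

## IV. Overlapping Lagrange Coded Computing Codes

### A. Illustrative Example

Take $D=7$ and $T=1$, as in the experiments of [2], with $M=20$, $S=1$, and $A=0$. Each worker may receive three symbols.

**GLCC codes:** The best choice in (1) is $G=1$, $L=3$, which gives $K=52$. Three parallel LCC codes give $K=50$.

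**OLCC codes:** Name the inputs $X_{i,1},X_{i,2}$ for $i\in[10]$, and index $45$ workers by the pairs $\{i,j\}\subset[10]$. Choose distinct $\alpha_1,\dots,\alpha_{10}\notin\{0,1\}$. Using three uniform noise vectors, define
$$\Psi(x,y)=Z_0+Z_1(x+y)+Z_2xy,$$
$$f_{i,1}(x)=(1-x)X_{i,1}+x\big(X_{i,2}-\Psi(\alpha_i,1)\big),\qquad f_{i,2}(x)=f_{i,1}(x)+\Psi(\alpha_i,x).$$
Then $f_{i,1}(0)=X_{i,1}$ and $f_{i,2}(1)=X_{i,2}$. Worker $\{i,j\}$ receives
$$f_{i,1}(\alpha_j),\qquad f_{j,1}(\alpha_i),\qquad \Psi(\alpha_i,\alpha_j).$$
Since $\Psi$ is symmetric, the worker can also form both $f_{i,2}(\alpha_j)$ and $f_{j,2}(\alpha_i)$. It returns the values of $\phi$ at its four curve points.

Each $\phi(f_{i,\ell}(x))$ has degree at most $7$ and is evaluated by nine workers. One straggler is therefore tolerated, and $K=44$. The upload is $135<DM=140$.

The noise terms in the three symbols are $-\alpha_j\Psi(\alpha_i,1)$, $-\alpha_i\Psi(\alpha_j,1)$, and $\Psi(\alpha_i,\alpha_j)$. The polynomials $(x-c)(y-c)$ with $c=\alpha_j,\alpha_i,1$ are nonzero only at the first, second, and third of these points, respectively. The three noise terms are thus independent and uniform, which gives privacy.

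### B. General Description of OLCC Codes

**Cells.** Workers are the $H$-subsets $J$ of $[v]$, and cells are the $(H-1)$-subsets $I$. Worker $J$ serves the $H$ cells $J\setminus j$, $j\in J$. Cell $I$ is served by the $n$ workers $I\cup\{j\}$, $j\notin I$, and holds the inputs $X_{I,g,\ell,r}$ for $g\in[G]$, $\ell\in[L]$, $r\in[R]$.

**Coding parameters.** Choose $v+G(R+T)$ distinct field elements $\alpha_j$ and $\beta_{g,s}$, where $j\in[v]$, $g\in[G]$, and $s$ ranges over the residues modulo $R+T$. Choose also distinct $\omega_1,\dots,\omega_L\in\mathbb F_q$. Put
$$\beta_{g,\ell,r}=\beta_{g,\,((\ell-1)R+r)\bmod(R+T)},\qquad b=\Big\lceil\frac{LR}{R+T}\Big\rceil .$$
For fixed $\ell$, the $GR$ points $\beta_{g,\ell,r}$ are distinct. Each $\beta_{g,s}$ is used by at most $b$ pairs $(\ell,r)$, and these pairs have distinct values of $\ell$.

**Masks.** Fix $(g,\ell)$. Consider all triples $(B,B',r)$ with $r\in[R]$ and $B,B'\subseteq[v]$ such that $B\ne\emptyset$ and $|B|+|B'|\le T$. For each triple define
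$$p(x)=\prod_{i\in B}(x-\alpha_i)\prod_{r'\ne r}(x-\beta_{g,\ell,r'}),\qquad \bar p(x)=\prod_{i\in B'}(x-\alpha_i),$$
$$e_I^{B,B',r}(x)=p(x)\prod_{i\in I}p(\alpha_i)\prod_{i\in[v]\setminus I}\bar p(\alpha_i). \tag{5}$$
Note that $\deg p<R+T$ and $\deg\bar p<T$. With independent uniform $Z_{g,\ell,B,B',r}\in\mathbb F_q^U$, the mask of cell $I$ is
$$\psi_{I,g,\ell}(x)=\sum_{B,B',r}Z_{g,\ell,B,B',r}\;e_I^{B,B',r}(x).$$
The same noise vectors are used in all cells.

**Lemma 1.** *For all $J,g,\ell$ there is a polynomial $\mu_\ell$ of degree less than $T$ such that $\psi_{J\setminus j,g,\ell}(\alpha_j)=\mu_\ell(\alpha_j)$ for every $j\in J$.*

*Proof.* By (5),
$$e^{B,B',r}_{J\setminus j}(\alpha_j)=\Big(\prod_{i\in J}p(\alpha_i)\prod_{i\in[v]\setminus J}\bar p(\alpha_i)\Big)\,\bar p(\alpha_j).$$
The factor in parentheses does not depend on $j$. Multiply by the noise vectors and sum over the triples. ∎

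**Encoding.** For each $(I,g)$, form a polynomial $W_{I,g}(x,y)$ of degree less than $R+T$ in $x$ and less than $b$ in $y$ such that
$$W_{I,g}(\beta_{g,\ell,r},\omega_\ell)=X_{I,g,\ell,r}-\psi_{I,g,\ell}(\beta_{g,\ell,r})\qquad\text{for all }\ell,r. \tag{6}$$
To do so, let $W_{I,g}(\beta_{g,s},y)$ be the least-degree interpolant of its at most $b$ prescribed values, or zero if there are none. Then interpolate in $x$. The result is linear in the right-hand sides of (6). Define
$$f_{I,g,\ell}(x)=W_{I,g}(x,\omega_\ell)+\psi_{I,g,\ell}(x). \tag{7}$$
This polynomial has degree less than $R+T$ and satisfies $f_{I,g,\ell}(\beta_{g,\ell,r})=X_{I,g,\ell,r}$.

For each $g$, worker $J$ needs the $H\times L$ table
$$F_{J,g}(j,\ell)=f_{J\setminus j,g,\ell}(\alpha_j),\qquad j\in J,\ \ell\in[L].$$
The master sends only the entries that lie in the first $\min\{T,H\}$ rows or in the first $b$ columns.

**Lemma 2.** *Every entry of $F_{J,g}$ is a fixed linear combination of the transmitted entries.*

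*Proof.* We may assume $H>T$. By (7) and Lemma 1,
$$F_{J,g}(j,\ell)=W_{J\setminus j,g}(\alpha_j,\omega_\ell)+\mu_\ell(\alpha_j).$$
From every row, subtract the polynomial in $\omega_\ell$ of degree less than $b$ that interpolates its first $b$ entries. This is the same linear operation on every row, and it annihilates the first summand.

Each column of the residual table is therefore a linear combination of the columns $(\mu_\ell(\alpha_j))_{j\in J}$. It is thus a polynomial in $\alpha_j$ of degree less than $T$. The worker knows the first $T$ residual rows and interpolates the others. It then adds back the row interpolants, which it knows from the first $b$ columns. ∎

**Computation and decoding.** Following [2], define for each cell $I$ and each $\ell$
$$h_{I,\ell}(x)=\sum_{g=1}^G\phi(f_{I,g,\ell}(x))\prod_{g'\ne g}\prod_{r'=1}^R(x-\beta_{g',\ell,r'}).$$
Worker $J$ uses its tables to return $h_{J\setminus j,\ell}(\alpha_j)$ for all $j\in J$ and $\ell\in[L]$. We have
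$$\deg h_{I,\ell}\le D(R+T-1)+(G-1)R=n-1-E.$$
The $n$ values of $h_{I,\ell}$ thus lie in a Reed–Solomon code of minimum distance $S+2A+1$. At most $S$ of them are missing and at most $A$ are wrong, so the master recovers $h_{I,\ell}$. Finally,
$$h_{I,\ell}(\beta_{g,\ell,r})=\phi(X_{I,g,\ell,r})\prod_{g'\ne g}\prod_{r'=1}^R(\beta_{g,\ell,r}-\beta_{g',\ell,r'}),$$
and the product is a known nonzero constant.

### C. Privacy, Communication and Computation Overheads

**Privacy.** Fix a coalition $\mathcal T$ of at most $T$ workers. Its tables are a linear function $\mathbf AX+\mathbf BZ$. It suffices to find, for every $X$, a value of $Z$ that makes all these tables zero. The view of $\mathcal T$ is then uniform on the image of $\mathbf B$ for every $X$.

By linearity, assume that $X_{I^*,g,\ell,r}$ is the only nonzero input. If no member of $\mathcal T$ serves $I^*$, take $Z=0$. Otherwise, build $B$ and $B'$ by considering each $J\in\mathcal T$:

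- If $J=I^*\cup\{j\}$, put $j$ in $B$.
- If $J\not\supseteq I^*$, put one element of $I^*\setminus J$ in $B'$.

Then $B\ne\emptyset$ and $|B|+|B'|\le T$. By (5), the polynomial $e_I^{B,B',r}$ is nonzero exactly when
$$I\cap B=\emptyset\quad\text{and}\quad B'\subseteq I. \tag{8}$$

The cell $I^*$ satisfies (8). Let $I\ne I^*$ be served by some $J\in\mathcal T$. If $J=I^*\cup\{j\}$, then $j\in I\cap B$. If $J\not\supseteq I^*$, then the element of $B'$ chosen for $J$ lies outside $I$. In both cases (8) fails.

Set every noise vector to zero except $Z_{g,\ell,B,B',r}$. Since $p(\beta_{g,\ell,r})\ne0$, this vector can be chosen so that $\psi_{I^*,g,\ell}(\beta_{g,\ell,r})=X_{I^*,g,\ell,r}$. The mask vanishes at $\beta_{g,\ell,r'}$ for $r'\ne r$.

All right-hand sides of (6) are now zero in every cell served by $\mathcal T$, and hence so are the polynomials $W$ of those cells. The only nonzero curve in those cells is $f_{I^*,g,\ell}=\psi_{I^*,g,\ell}$. The coalition sees it only at points $\alpha_j$ with $j\in B$, where it vanishes. This proves privacy.

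**Communication cost.** Each of the $GN$ tables has $HL$ entries, of which $(H-T)^+(L-b)$ are omitted. Since $L-b=\lfloor LT/(R+T)\rfloor$, the formula for $P_u$ follows. Each worker returns $HL$ symbols.

**Computation complexity.** Multipoint evaluation, interpolation, and Reed–Solomon decoding of size $k$ take $\widetilde O(k)$ field operations [15], [16]. Once the masks are drawn, a cell is encoded in $\widetilde O(GLn)$ operations and decoded in $\widetilde O(Ln)$. There are $HN/n$ cells. The procedure of Lemma 2 costs $\widetilde O(HL)$ per table, and $\phi$ is evaluated once per entry. Each of the $M/R$ masks is a sum of at most $R(2v)^T$ polynomials with $R+T$ coefficients. This completes the proof of Theorem 1.

### D. Pooling the Redundancy Across Cells

We now prove Theorem 3. The sharing and its privacy proof are unchanged. With the new value of $n$ we have $\deg h_{I,\ell}\le n-2$, so each cell tolerates one missing worker. We add a few global parities, in the spirit of partial MDS codes [17].

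Assign distinct elements $\theta_I\in\mathbb F_q$ to the cells. Fix $(g,\ell,r)$, and abbreviate $\beta=\beta_{g,\ell,r}$ and $f_I=f_{I,g,\ell}$. Let $\lambda_{I,j}$ be the Lagrange coefficients for which
$$P(\beta)=\sum_{j\notin I}\lambda_{I,j}P(\alpha_j)\qquad\text{whenever }\deg P<n.$$
In addition to its earlier response, worker $J$ returns
$$\widehat Y_{J,t}=\sum_{j\in J}\theta_{J\setminus j}^{\,t}\,\lambda_{J\setminus j,j}\,\phi(f_{J\setminus j}(\alpha_j)),\qquad 0\le t<\binom E2 .$$
Over all $(g,\ell,r)$, this adds $GLR\binom E2$ symbols and no evaluations of $\phi$.

To verify (C), let $\mathcal B$ be a set of $E$ missing workers. For $C\subseteq[v]$ put $\gamma_C=\prod_{j\in C}(\alpha_j-\beta)\ne0$, and let
$$\pi(y)=\prod_{J\in\mathcal B}(1-y/\gamma_J).$$
The polynomial $\pi\big((x-\beta)\gamma_I\big)\,\phi(f_I(x))$ has degree at most $E+D(R+T-1)$, which is less than $n$ because $(G-1)R+1\ge E$. Since $\pi(0)=1$,
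$$\sum_J\pi(\gamma_J)\widehat Y_{J,t}
=\sum_I\theta_I^t\sum_{j\notin I}\lambda_{I,j}\,\pi\big((\alpha_j-\beta)\gamma_I\big)\,\phi(f_I(\alpha_j))
=\sum_I\theta_I^t\,\phi(X_{I,g,\ell,r}). \tag{9}$$
The missing workers have coefficient zero on the left, so the master knows these sums.

Cells with at most one missing worker are decoded as before. Two workers share at most one cell, so at most $\binom E2$ cells remain. After the decoded cells are subtracted, (9) is a Vandermonde system that determines the remaining outputs. This proves (C). We do not claim near-linear decoding time for this variant.

For $L=R+T$ and $H\to\infty$, we have $P_u/M\to n/(R+T)$ and $P_d/M\to n/(GR)$. Equation (4) follows from the identity
$$n-GR=(D-1)(R+T)-(D-T-2).$$

### E. Upload $D-1$ Without Stragglers or Adversaries

Let $E=0$. Take $R>T$, put $n=(D-1)(R-1)+T+2>R$, and choose distinct $\alpha_1,\dots,\alpha_n$. In this subsection, cells are the points $a\in[H]^n$ and workers are the $nH^{n-1}$ axis-parallel lines. Cell $a$ holds the inputs $X_{a,i}$, $i\in[R]$.

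Write $a_B$ for the restriction of $a$ to the coordinates in $B$. With independent uniform noise vectors, define
$$z_{a,i}(x)=\sum_{B\subseteq[n],\ |B|\le T}Z_{i,B,a_B}\prod_{j\in B\setminus i}(x-\alpha_j).$$
Let $w_a$ be the polynomial of degree less than $R$ with $w_a(\alpha_i)=X_{a,i}+z_{a,i}(\alpha_i)$ for $i\in[R]$.

A line in direction $j$ receives $w_a(\alpha_j)$ for each of its $H$ points $a$. It also receives $z_{a,i}(\alpha_j)$ for $i\in[R]\setminus j$. These masks are constant along the line, because the terms with $j\in B$ vanish at $\alpha_j$. Hence
$$\frac{P_u}{M}\le\frac nR\Big(1+\frac RH\Big),$$
and the right-hand side tends to $D-1$ as $H\to\infty$ and then $R\to\infty$.

The worker returns all the values $\phi(w_a(\alpha_j))$ and $\phi(w_a(\alpha_j)-z_{a,i}(\alpha_j))$, $i\ne j$. Every term in the expansion of
$$\phi(w_a(x)-z_{a,i}(x))-\phi(w_a(x))$$
contains a coordinate of $z_{a,i}$. The degree of this difference is thus at most $(D-1)(R-1)+T=n-2$. The master interpolates it from the $n-1$ directions $j\ne i$, evaluates it at $\alpha_i$, and adds $\phi(w_a(\alpha_i))$. The result is $\phi(X_{a,i})$.

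For privacy, we argue as in Section IV-C with a single nonzero input $X_{a^*,i}$. For each colluding line through $a^*$, put its direction in $B$. For each other colluding line, put in $B$ a coordinate that is constant on the line and differs from that of $a^*$. No point $a\ne a^*$ on these lines has $a_B=a^*_B$.

Let $Z_{i,B,a^*_B}$ be the only nonzero noise vector, chosen so that $z_{a^*,i}(\alpha_i)=-X_{a^*,i}$. Then $w_a=0$ on all colluding lines. Their masks also vanish, since a colluding line through $a^*$ in a direction $j\ne i$ has $j\in B\setminus i$. The view of the coalition is zero, as required.

## V. Converse for Linear Protocols

Fix a linear protocol. Let $\mathcal C$ be the space of pairs $(X,Z)$ for $U=1$, and let $\mathcal X$ be its dual. The inputs correspond to linearly independent forms $x_1,\dots,x_M\in\mathcal X$. The symbols of worker $k\in[N]$ span a subspace $\mathcal V_k\subseteq\mathcal X$, and $P_u\ge\sum_k\dim\mathcal V_k$.

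The first lemma trades one unit of degree for $T$ additional erasures.

**Lemma 3.** *Let $1\le\rho\le D$ and $m\in[M]$. For every $\mathcal B\subseteq[N]$ with $|\mathcal B|\le E+(D-\rho)T$,*
$$x_m^{\otimes\rho}\in\sum_{k\notin\mathcal B}\mathcal V_k^{\otimes\rho}. \tag{10}$$

*Proof.* Suppose that (10) fails for $\rho=D$. Then some tensor $\Theta=\sum_{t=1}^{\tau}c_{t,1}\otimes\dots\otimes c_{t,D}\in\mathcal C^{\otimes D}$ is annihilated by the right-hand side but not by $x_m^{\otimes D}$. Take $U=\tau D$ and
$$\phi(\xi)=\sum_{t=1}^\tau\prod_{i=1}^D\xi_{t,i}.$$
Consider the execution in which coordinate $(t,i)$ of $(X,Z)$ is $c_{t,i}$. At the linear combination given by a form $y\in\mathcal X$, the polynomial $\phi$ takes the value $y^{\otimes D}(\Theta)$. Every worker outside $\mathcal B$ therefore responds as in the all-zero execution, whereas $\phi(X_m)\ne0$. This contradicts (C).

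We continue by downward induction on $\rho$. Write $\mathcal B=\mathcal B'\cup\mathcal T$ with $|\mathcal T|\le T$ and $|\mathcal B'|\le E+(D-\rho-1)T$. The zero view of $\mathcal T$ is possible for $X=0$, so by privacy it is possible for every $X$. Hence there is $c\in\mathcal C$ with $x_m(c)=1$ on which all $\mathcal V_k$, $k\in\mathcal T$, vanish. Apply (10) with $\rho+1$ and $\mathcal B'$, and evaluate the last tensor factor at $c$. ∎

**Lemma 4.** *If (10) holds for every $m$ and every $\mathcal B$ with $|\mathcal B|\le\rho-1$, then $\sum_k\dim\mathcal V_k\ge\rho M$.*

*Proof.* Give each worker $k$ its own vector $a_k$ of $\rho$ indeterminates, and let $\mathbb K=\mathbb F_q(a_1,\dots,a_N)$. For $\mathcal N\subseteq[N]$, define
$$\mathcal W(\mathcal N)=\operatorname{span}_{\mathbb K}\{y\otimes a_k:\ k\in\mathcal N,\ y\in\mathcal V_k\}\subseteq\mathcal X\otimes_{\mathbb F_q}\mathbb K^\rho .$$
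Fix $m$, and let
$$\mathcal Q(\mathcal N)=\{s\in\mathbb K^\rho:\ x_m\otimes s\in\mathcal W(\mathcal N)\}.$$
We show that $\mathcal Q([N])=\mathbb K^\rho$.

*Step 1: If $\mathcal N$ omits at most $\rho-1$ workers, then $\mathcal Q(\mathcal N)\ne0$.*

Otherwise $\mathcal W(\mathcal N)$ meets $x_m\otimes\mathbb K^\rho$ trivially. There is then a $\mathbb K$-linear map $\Lambda:\mathcal X\otimes\mathbb K^\rho\to\mathbb K^\rho$ that vanishes on $\mathcal W(\mathcal N)$ and satisfies $\Lambda(x_m\otimes s)=s$.

For $y\in\mathcal X$, let $\Lambda_y$ be the matrix of $s\mapsto\Lambda(y\otimes s)$. Let $\Delta(y_1,\dots,y_\rho)$ be the determinant of the matrix whose $i$-th row is the $i$-th row of $\Lambda_{y_i}$. This is multilinear, so it defines an $\mathbb F_q$-linear map $\Delta:\mathcal X^{\otimes\rho}\to\mathbb K$.

If $k\in\mathcal N$ and all $y_i$ lie in $\mathcal V_k$, then the matrix annihilates $a_k\ne0$. Hence $\Delta$ vanishes on $\mathcal V_k^{\otimes\rho}$. But $\Lambda_{x_m}$ is the identity, so $\Delta(x_m^{\otimes\rho})=1$. This contradicts (10).

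*Step 2: If $0\ne\mathcal Q(\mathcal N)\ne\mathbb K^\rho$, then deleting some worker from $\mathcal N$ lowers $\dim\mathcal Q(\mathcal N)$.*

Suppose that $\mathcal Q(\mathcal N\setminus k)=\mathcal Q(\mathcal N)$ for all $k\in[N]$. The space $\mathcal Q(\mathcal N\setminus k)$ is defined over the subfield generated by the indeterminates other than $a_k$, so its reduced echelon basis does not involve $a_k$. This basis is unique, and so its entries involve no indeterminate at all. Thus $\mathcal Q(\mathcal N)$ contains a nonzero $s\in\mathbb F_q^\rho$.

For $P\in\mathrm{GL}_\rho(\mathbb F_q)$, substituting $Pa_k$ for every $a_k$ defines an automorphism of $\mathbb K$. Applied entrywise, it fixes $x_m\otimes s$ and carries $\mathcal W(\mathcal N)$ onto $(\mathrm{id}\otimes P)\mathcal W(\mathcal N)$. Therefore $P^{-1}s\in\mathcal Q(\mathcal N)$. These vectors include the standard basis, so $\mathcal Q(\mathcal N)=\mathbb K^\rho$, a contradiction.

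*Step 3: Counting dimensions.*

If $\dim\mathcal Q([N])\le\rho-1$, then at most $\rho-1$ applications of Step 2 reduce $\mathcal Q$ to zero, contrary to Step 1. So $x_m\otimes\mathbb K^\rho\subseteq\mathcal W([N])$ for every $m$. These $M$ subspaces are independent, and hence
$$\rho M\le\dim_{\mathbb K}\mathcal W([N])\le\sum_k\dim\mathcal V_k.\qquad∎$$

Now take $\rho=\lfloor\kappa\rfloor$, so that $1\le\rho\le D$. The inequality $\rho(T+1)\le DT+E+1$ is equivalent to $\rho-1\le E+(D-\rho)T$. Lemmas 3 and 4 give $P_u\ge\lfloor\kappa\rfloor M$, which completes the proof of Theorem 2.

## VI. Conclusion

Correlating the masks of overlapping Lagrange codes lowers the upload cost, and the recovery threshold at a given storage, below what GLCC codes allow. Privacy remains perfect and decoding remains free of error. Among linear protocols, the minimum upload per input lies between $\lfloor\kappa\rfloor$ and $\kappa$. Its exact value in the remaining non-integer cases, the optimal upload–download tradeoff, and the power of nonlinear encoders are open.
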